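\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\rank}{rank}
\newcommand{\tn}[1]{|||#1|||}
\newcommand{\pn}[1]{\|#1\|_{(p)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Low Rank Approximation from Fixed Sketches:\\ Sharp Error Bounds at Sublinear Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luan, Pan, Svadlenka, and Zhao proved that a fixed sketch with $l$ columns approximates a slightly perturbed factor-Gaussian $m\times n$ matrix within a factor of $\sqrt{1+100n/l}$ of the optimal rank-$r$ error. For the same algorithm and input model we find the true order of this factor under every unitarily invariant norm. Under the Frobenius norm $\sqrt{n/l}$ drops to $1+\sqrt{nr}/l$, and the perturbation may be as large as the $r$th singular value of the low rank part.

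That algorithm still reads its whole input in its last stage. For two-sided factor-Gaussian inputs with $m\ge n$ and a small but otherwise arbitrary fixed perturbation, we give a deterministic algorithm that reads only $O(m\sqrt{nr/\epsilon})$ entries, at positions fixed in advance. It outputs a matrix of rank $r$ whose Frobenius error is within a factor of $1+\epsilon$ of the optimum. We prove that this number of entries and the admissible size of the perturbation are optimal, up to constant factors, among all algorithms that read fixed positions. We also obtain matching error bounds under all Schatten norms.
\end{abstract}

\section{Introduction}

{\bf 1.1. Background for dual {\em LRA}.}
An algorithm for Low Rank Approximation ({\em LRA}) of an $m\times n$ matrix $M$ has {\em sublinear cost} if it uses far fewer than $mn$ entries and flops. Such an algorithm can overlook a single large entry, and so it needs an assumption about its input. The {\em dual} approach of Luan, Pan, Svadlenka, and Zhao \cite{LPSZ} keeps the algorithm deterministic and makes the input random:
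$$M=AB+E,\qquad B=G/\sqrt n .$$
Here $G$ is an $r\times n$ Gaussian matrix, while the $m\times r$ factor $A$ and the perturbation $E$ are constant. One fixes an $n\times l$ {\em sketch matrix} $H$, which may simply select $l$ columns. The {\em Range Finder} then outputs the projection $XY$ of $M$ onto the range of $MH$.

Let $M_r$ be a best rank-$r$ approximation of $M$, let $H$ have orthonormal columns, and let $n>36r$ and $l>22(r-1)$. According to \cite[Thm.~5.2]{LPSZ}, under the spectral and Frobenius norms and with high probability ({\em whp}),
\begin{equation}\label{eqold}
\frac{\tn{M-XY}}{\tn{M-M_r}}\le\sqrt{1+100\,n/l}
\qquad{\rm if}\qquad
\|E\|_F\le\frac{\sigma_r(A)}{48\sqrt{n/l}+6}.
\end{equation}
This factor is bounded only if $l$ has the order of $n$. Thus (\ref{eqold}) leaves open whether a fixed sketch of sublinear size can give a near-optimal {\em LRA}. We show that it can, and we determine the size required.

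\medskip\noindent
{\bf 1.2. Sharp bounds for dual sketching.}
Our {\bf Main result 1} (Thm.~\ref{thrf}) concerns the same algorithm and model. Write $\eta=\|E\|_2/\sigma_r(A)$ and $\phi(k)=\tn{I_k}$. For $l\ge22r$, every $H$ of full rank, every $E$, and all unitarily invariant norms, whp
\begin{equation}\label{eqnew1}
\frac{\tn{M-XY}}{\tn{M-M_r}}\le
\sqrt{1+11\,l/n+14\eta^2}+(6+4\eta)\sqrt{\frac nl}\;\frac{\phi(r)}{\phi(\lceil l/4\rceil)} .
\end{equation}
As in \cite{LPSZ}, the failure probability is exponentially small in $l$. Under the hypothesis of (\ref{eqold}) the new bound is always the smaller one. Its Frobenius version then tends to 1 for $\sqrt{nr}\ll l\ll n$, where the old bound tends to infinity. Moreover, that hypothesis can be relaxed to $\|E\|_2\le\sigma_r(A)$ at the price of a constant factor. The reason for the gain is that a constant perturbation can spoil only a few of the directions in the range of $H$, and the other directions suffice to recover $A$.

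We also find the exact worst case value of $\mathbb E\|M-XY\|_F^2/\|E\|_F^2$. It is
$$\max\Big\{1,\ \frac{r(n-l)}{l(l-r-1)}\Big\}$$
(Thms.~\ref{thexp} and \ref{thlow1}), and it equals 1 precisely when $l(l-1)\ge nr$.

The Range Finder outputs a matrix of rank up to $l$, and its projection stage reads all of $M$. Our {\bf Main result 2} (Thm.~\ref{thsub}) removes both drawbacks in the two-sided model of \cite{LPSZ}, where $M=A\Sigma B+E$ and both $A$ and $B$ are scaled Gaussian matrices. Let $m\ge n$ and $\|E\|_2\le0.1\,\sigma_r(\Sigma)\sqrt{l/n}$, which is a weaker requirement than that of (\ref{eqold}). Our deterministic Alg.~\ref{alg3} reads at most $4ml$ entries at fixed positions and uses $O(mlr\log n)$ flops. With probability at least $0.99$ its rank-$r$ output $\tilde M$ satisfies
\begin{equation}\label{eqnew2}
\pn{\tilde M-M_r}\le C\sqrt{\frac nl}\,\Big(\frac rl\Big)^{\min\{1/p,1/2\}}\pn{M-M_r}
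\end{equation}
under any given Schatten $p$-norm, and
\begin{equation}\label{eqnew3}
\|M-\tilde M\|_F^2\le\Big(1+C\,\frac{nr}{l^2}\Big)\|M-M_r\|_F^2 .
\end{equation}
Here $l/r$ and $n/l$ must exceed an absolute constant. The constant $C$ is absolute as well, and in particular does not depend on the condition number of $\Sigma$.

\medskip\noindent
{\bf 1.3. Quality of the bounds.}
We prove three lower bounds.

(i) For $\eta\le1$ the last term of (\ref{eqnew1}) has the right order for every $H$ and every unitarily invariant norm (Thm.~\ref{thlow1}). In particular, the order $\sqrt{n/l}$ cannot be lowered under the spectral norm.

(ii) No algorithm that reads $O(ml)$ entries at fixed positions improves (\ref{eqnew2}), or (\ref{eqnew3}) with an output of rank $r$, except for the value of $C$ (Thm.~\ref{thlow2}). Hence $\Theta(m\sqrt{nr/\epsilon})$ such entries are necessary and sufficient for the Frobenius factor $1+\epsilon$.

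(iii) If the admissible norm of $E$ in Main result 2 is raised by a constant factor, then the Frobenius factor of every such algorithm jumps to order $\sqrt{n/l}$ or more (Thm.~\ref{thlow3}).

Our results have some limits. The constants of Main result 2 are large, and we make no claim about its practical performance. The lower bounds do not cover random or adaptive sampling. We rely on $E$ being constant, as it is in (\ref{eqold}), and do not treat the other model of \cite{LPSZ}, where the trailing singular vectors may depend on $G$ (cf.\ Remark \ref{redep}).

\medskip\noindent
{\bf 1.4. Related work.}
For dense random sketches the Range Finder is analyzed in \cite{HMT11}, with sharp bounds in \cite{WC15,EW26}. The proof of (\ref{eqold}) bounds from below the singular values of $H$ on the top right singular space of $M$. Townsend and Wang \cite{TW26} show that such injectivity does not by itself give a factor close to 1, even for random sketches. Zamarashkin and Osinsky \cite{ZO21} estimate average errors of column and cross approximations when all singular vectors are uniformly distributed. In our setting the perturbation is arbitrary and may lie entirely on the entries that are read.

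Random sampling prevents such an alignment. With leverage scores it gives the Frobenius factor $1+\epsilon$ from a number of columns independent of $n$ \cite{DMM08}. Uniform sampling yields sublinear cost algorithms under incoherence assumptions \cite{CD13,CY25}.

For fixed positions, the closest work we know besides \cite{LPSZ} is that of Cai, Cai, and Zhang \cite{CCZ16}, who complete a matrix from given rows and columns. Their Schatten norm factor is a product of two inverse singular values, which has order $n/l$ for random singular spaces and a fraction $l/n$ of the rows and columns. Foucart et al.\ \cite{FNPPW} study general fixed patterns with random noise and weighted errors. We know of no earlier bound that gives the factor $1+\epsilon$ from $o(mn)$ fixed entries under an arbitrary small constant perturbation.

We borrow several techniques. Reconstruction from a column sketch, a row sketch, and a core sketch is used in \cite{TYUC19}. Bajaj, Wang, and Wang \cite{BWW19} build these three sketches from random submatrices and prove a Frobenius factor that exceeds $\sqrt{n/l}$. Alg.~\ref{alg3} follows this pattern, but it compresses each sketch by the top singular vectors of one of three independent blocks. The series in Lemma \ref{ledeloc} is a version of the ``Neumann trick'' of Eldridge, Belkin, and Wang \cite{EBW18}. Lemma \ref{leiter} adapts the usual analysis of subspace iteration \cite{HMT11,G15}. Thms.~\ref{thlow2} and \ref{thlow3} use the classical Bayesian and two-point methods of estimation theory.

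\medskip\noindent
{\bf 1.5. Organization of the paper.}
Sec.~\ref{sback} fixes notation and the input models, and Sec.~\ref{salg} states the algorithms. Sec.~\ref{sdet} gives a deterministic bound for the Range Finder. We prove the main results in Sec.~\ref{smain} and the lower bounds in Sec.~\ref{slow}. The Appendix lists the known facts on Gaussian matrices that we use.

\section{Background on matrix computations}\label{sback}

\subsection{Definitions and two known lemmas}

\begin{itemize}
\item All matrices are real. We write $M^+$ for the pseudo inverse of $M$, $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for its singular values, and $M_{I,J}$, $M_{I,:}$, $M_{:,J}$ for its submatrices.
\item The {\em $r$-top SVD} $M_r=USV^T$ keeps the $r$ largest singular values of $M$ and their singular vectors. We use Weyl's inequalities and the optimality of $M_r$ under all unitarily invariant norms without further mention.
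\item $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For $1\le p\le\infty$ the Schatten norm $\pn{\cdot}$ is the $\ell_p$ norm of the singular values, and $\nu:=\min\{1/p,1/2\}$.
\item $\tn{\cdot}$ is any unitarily invariant norm, extended to smaller matrices by padding with zeros. The function $\phi(k):=\tn{I_k}$ is nondecreasing and subadditive, and $\phi(k)=k^{1/p}$ for $\pn{\cdot}$. We have
\begin{equation}\label{eqphi}
\phi(k)\,\sigma_k(K)\le\tn K\le\phi(\rank K)\,\|K\|_2 .
\end{equation}
\item We assume exact arithmetic and charge $O(mw^2)$ flops for the SVD of an $m\times w$ matrix, $m\ge w$.
\end{itemize}

\begin{lemma}\label{lequad}
Let $\sigma_r(M)>0$, $\gamma=\sigma_{r+1}(M)/\sigma_r(M)$, and $\rank\tilde M\le r$. Then
$$(1-\gamma)\|\tilde M-M_r\|_F^2\le\|M-\tilde M\|_F^2-\|M-M_r\|_F^2\le(1+\gamma)\|\tilde M-M_r\|_F^2 .$$
\end{lemma}
\begin{proof}
The case $\gamma=0$ is trivial. Otherwise write $N=M-M_r$ and $\Delta=\tilde M-M_r$. The matrix $M_r$ is a best rank-$r$ approximation of both $M_r\pm N/\gamma$. Hence $\|\Delta\mp N/\gamma\|_F\ge\|N/\gamma\|_F$, that is, $2|\langle N,\Delta\rangle|\le\gamma\|\Delta\|_F^2$. Now expand $\|N-\Delta\|_F^2$.
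\end{proof}

\begin{lemma}\label{lewedin} {\rm [Wedin's theorem \cite{W72}.]}
Let $M'$ and $M''$ have $r$-top SVDs $U'S'V'^T$ and $U''S''V''^T$, and let $g=\sigma_r(M')-\sigma_{r+1}(M'')>0$. Then there are orthogonal matrices $O_1$ and $O_2$ such that $\|U''-U'O_1\|_2$ and $\|V''-V'O_2\|_2$ are at most $\sqrt2\,\|M'-M''\|_2/g$.
\end{lemma}

\subsection{Perturbed factor-Gaussian matrices}

A {\em Gaussian} matrix has independent standard normal entries. A {\em constant} matrix is not random. Both models below come from \cite{LPSZ}.

\begin{assumption}\label{as1} [Right factor-Gaussian input.]
$M=AB+E$, where $\sqrt nB$ is an $r\times n$ Gaussian matrix, $A\in\mathbb R^{m\times r}$ and $E\in\mathbb R^{m\times n}$ are constant, and $\rank A=r$. We write $\eta:=\|E\|_2/\sigma_r(A)$.
\end{assumption}

\begin{assumption}\label{as2} [Two-sided factor-Gaussian input.]
$M=L+E$ and $L=A\Sigma B$, where $\sqrt mA$ and $\sqrt nB$ are independent $m\times r$ and $r\times n$ Gaussian matrices, $E$ is constant, and $\Sigma$ is a constant diagonal matrix with positive nonincreasing diagonal entries. We write $\sigma:=\sigma_r(\Sigma)$.
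\end{assumption}

With Assumption \ref{as2} we use a sufficiently large absolute integer constant $c_*\ge10^5$. The letter $C$ denotes absolute constants that may change from line to line and {\em do not depend on $c_*$}. An integer $\rho\ge r$ controls the confidence level: we call an event {\em likely} if its probability is at least $1-Ce^{-\rho}$. The intersection of a bounded number of likely events is likely.

\section{{\em LRA} from fixed sketches: three algorithms}\label{salg}

\begin{algorithm}\label{alg1} Range Finder \cite{HMT11,LPSZ}.
\begin{description}
\item[{\sc Input:}] An $m\times n$ matrix $M$.
\item[{\sc Output:}] The factors of an {\em LRA} $XY$.
\item[{\sc Initialization:}] Fix an $n\times l$ matrix $H$ of rank $l$.
\item[{\sc Computations:}] Compute $X=MH$ and $Y=X^+M$.
\end{description}
\end{algorithm}

\begin{remark}\label{reh}
We have $XY=PM$ for the orthogonal projector $P$ onto the range of $MH$. This projector depends on $H$ only through its range. Hence we may assume that $H$ has orthonormal columns, and the condition number of $H$, which appears in \cite[Thm.~5.2(ii)]{LPSZ}, plays no role. We complete $H$ to an orthogonal matrix $(H~H_\perp)$.
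\end{remark}

The next algorithm is only applied to small blocks of the input.

\begin{algorithm}\label{alg2} Subspace iteration with a fixed start.
\begin{description}
\item[{\sc Input:}] An $m\times n$ matrix $M$ and integers $r\le\rho$ such that $w:=c_*\rho\le n\le m$. (If $m<n$, process $M^T$ and interchange the outputs.)
\item[{\sc Output:}] Matrices $\tilde U$ and $\tilde V$, each with $r$ orthonormal columns.
\item[{\sc Initialization:}] Let $H_0$ consist of the first $w$ columns of $I_n$, and let $h=\lceil\log_2n\rceil$.
\item[{\sc Computations:}] Compute an orthonormal basis $Q$ of the range of $(M^TM)^hH_0$. From the SVD of $MQ$ obtain the $r$-top SVD $\tilde U\tilde S\tilde V^T$ of $MQQ^T$.
\end{description}
\end{algorithm}

\begin{algorithm}\label{alg3} {\em LRA} from three fixed submatrices.
\begin{description}
\item[{\sc Input:}] An $m\times n$ matrix $M$, $m\ge n$, and integers $r\le\rho$ and $l$ such that $c_*\rho\le l\le n/c_*$.
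\item[{\sc Output:}] The factors of an {\em LRA} $\tilde M=XZY$, where $Z$ is an $r\times r$ matrix.
\item[{\sc Initialization:}] Write $f=l/n$. Fix partitions $I_1,I_2,I_3$ of the rows and $J_1,J_2,J_3$ of the columns such that
$$|I_1|=\lceil fm\rceil,\quad|I_2|=\lceil\sqrt f\,m\rceil,\quad|J_1|=l,\quad|J_2|=\lceil\sqrt f\,n\rceil .$$
Write $M_{ij}=M_{I_i,J_j}$.
\item[{\sc Computations:}] \mbox{}
\begin{enumerate}
\item Apply Alg.~\ref{alg2} to $M_{31}$, $M_{13}$, and $M_{22}$. Let $V_1$ be the right output for $M_{31}$, let $U_1$ be the left output for $M_{13}$, and let $U_2,V_2$ be the outputs for $M_{22}$.
\item Output $X=M_{:,J_1}V_1$ and $Y=U_1^TM_{I_1,:}$.
\item Output $Z=(U_2^TX_{I_2,:})^{-1}\,(U_2^TM_{22}V_2)\,(Y_{:,J_2}V_2)^{-1}$.
\end{enumerate}
If a step is undefined because of rank deficiency, output $\tilde M=0$.
\end{description}
\end{algorithm}

\begin{remark}\label{recost}
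Alg.~\ref{alg3} reads only $M_{:,J_1}$, $M_{I_1,:}$, and $M_{22}$, that is, at most $3ml+m+2n+1\le4ml$ entries. Alg.~\ref{alg2} uses $O(\rho\log n)$ flops per entry of its input. Hence Alg.~\ref{alg3} uses $O(ml\rho\log n)$ flops.
\end{remark}

\section{A deterministic output error bound for the Range Finder}\label{sdet}

In this section $M=AB+E$ and $\eta$ are as in Assumption \ref{as1}, but $B$ is any $r\times n$ matrix. Suppose that the columns of a matrix $W$ lie in the range of $H$ and that $\rank(BW)=r$. Multiply the equation $(I-P)MW=0$ by $(BW)^+$ and obtain
\begin{equation}\label{eqkey}
(I-P)A=-(I-P)\,EW(BW)^+ .
\end{equation}
We are free to choose $W$ so that $EW$ is small.

\begin{theorem}\label{thdet}
Let $q\ge1$ be an integer such that $q+2r\le l<\min\{m,n\}$. There are matrices $W$, $W_1$, and $W_2$ with $l-q-r$, $q$, and $n-q-r$ orthonormal columns, respectively, which depend only on $A$, $E$, $H$, and $q$ and have the following property. If $BW$ and $BW_2$ have rank $r$, then the output of Alg.~\ref{alg1} satisfies
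$$\tn{M-XY}\le\theta\,\tn{M-M_r}+(1+\lambda)\,\phi(r)\,\sigma_{q+1}(M),$$
where
$$\lambda=\frac{\|B\|_2+\eta}{\sigma_r(BW)},\qquad
\theta^2=1+\frac{(\|BW_1\|_2+\eta)^2+\eta^2}{\sigma_r(BW_2)^2}.$$
\end{theorem}

\begin{proof}
Write $D=A^+E$, $E_\perp=E-AD=(I-AA^+)M$, and $s_j=\sigma_j(E_\perp)$. Then
$$M=A(B+D)+E_\perp,\qquad\|D\|_2\le\eta,\qquad\sigma_{j+r}(E)\le s_j\le\sigma_j(M).$$
Let $W$ be the product of $H$ and the matrix of the last $l-q-r$ right singular vectors of $EH$. Then $\|EW\|_2=\sigma_{q+r+1}(EH)\le\sigma_{q+1}(M)$. By (\ref{eqkey}), the matrix $(I-P)A(B+D)$ has spectral norm at most $\lambda\sigma_{q+1}(M)$. Its rank is at most $r$, and so
\begin{equation}\label{eqstep1}
\tn{M-XY}\le\tn{E_\perp}+\lambda\,\phi(r)\,\sigma_{q+1}(M).
\end{equation}

It remains to compare $E_\perp$ with $M-M_r$. Let $W_1$ consist of the $q$ top right singular vectors of $E_\perp$. Choose $W_2$ such that $W_1^TW_2=0$ and $DW_2=0$. We claim that
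\begin{equation}\label{eqhead}
s_j\le\theta\,\sigma_{r+j}(M)\qquad{\rm for}~j\le q .
\end{equation}
We may assume that $s_j>0$. Let $U_jS_jV_j^T$ be the $j$-top SVD of $E_\perp$, where $V_j$ consists of the first $j$ columns of $W_1$. Let $A=U_AR$ be a thin QR factorization. The matrices $(U_A~U_j)$ and $(V_j~W_2)$ have orthonormal columns, and
$$(U_A~U_j)^TM\,(V_j~W_2)=\begin{pmatrix}R(B+D)V_j&RBW_2\\S_j&0\end{pmatrix}.$$
This matrix has $r+j$ rows and has the right inverse
$$\begin{pmatrix}0&S_j^{-1}\\(BW_2)^+R^{-1}&-(BW_2)^+(B+D)V_jS_j^{-1}\end{pmatrix}.$$
The squared spectral norm of the right inverse is at most the sum of the squared norms of its blocks. This sum is at most $\theta^2/s_j^2$, because $s_j\|R^{-1}\|_2\le\eta$. This proves (\ref{eqhead}).

Delete $s_{q+1},\dots,s_{q+r}$ from the sequence $s_1,s_2,\dots$. The $i$th remaining term is at most $\theta\sigma_{r+i}(M)$. For $i\le q$ this is (\ref{eqhead}), and for $i>q$ it follows from $s_{r+i}\le\sigma_{r+i}(M)$. Each deleted term is at most $\sigma_{q+1}(M)$. Therefore
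$$\tn{E_\perp}\le\theta\,\tn{M-M_r}+\phi(r)\,\sigma_{q+1}(M).$$
Substitute this bound into (\ref{eqstep1}).
\end{proof}

\section{Output error bounds for random inputs}\label{smain}

\subsection{Auxiliary results}\label{saux}

This subsection prepares the analysis of Alg.~\ref{alg3} and is not needed in Sec.~\ref{srf}. Throughout it, Assumption \ref{as2} holds,
\begin{equation}\label{eqreg}
d:=\min\{m,n\}\ge c_*\rho,\qquad\|E\|_2\le\sigma/9,
\end{equation}
and $USV^T$ is the $r$-top SVD of $M$. These hypotheses are invariant under transposition. We first show that $V$, although it depends on $E$, is no more aligned with a constant matrix than a random subspace of $\mathbb R^d$ would be.

\begin{lemma}\label{ledeloc}
For every constant matrix $T$ with $n$ columns the following events are likely.

(i) $\sigma_{r+1}(M)\le\sigma_r(M)/7$ and $\sigma_r(BV)\ge0.7$.

(ii) $\|TV\|_F\le C\sqrt{\rho/d}\,\|T\|_F$ and $\|TV\|_2\le C(\|T\|_F+\sqrt\rho\,\|T\|_2)/\sqrt d$.

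(iii) If $n\le m$, then $\sigma_r(H_0^TV)\ge\frac12\sqrt{w/n}$ for $H_0$ and $w$ of Alg.~\ref{alg2}.
\end{lemma}

\begin{proof}
By Thm.~\ref{thg}(i) it is likely that all $r$ singular values of $A$ and of $B$ lie in $[0.99,1.01]$. Then $\sigma_r(M)\ge0.99^2\sigma-\sigma/9\ge s:=7\sigma/9$, while $\sigma_{r+1}(M)\le s/7$.

Write $K=E/s$ and $R=sS^{-1}$. The matrix $K$ is constant, $\|K\|_2\le1/7$, and $\|R\|_2\le1$. The equations $U=MVS^{-1}$ and $V=M^TUS^{-1}$ take the form
\begin{equation}\label{equv}
U=A\alpha+KVR,\qquad V=B^T\beta+K^TUR
\end{equation}
for some $r\times r$ matrices $\alpha$ and $\beta$. Hence the singular values of $A\alpha$ and $B^T\beta$ lie in $[6/7,8/7]$, and those of $\alpha$ and $\beta$ lie in $[0.84,1.16]$. Since $(BV)^T\beta=I-V^TK^TUR$, we have $\sigma_r(BV)\ge(6/7)/1.16>0.7$. This proves (i).

Substitute the equations (\ref{equv}) into one another repeatedly and obtain the convergent series
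\begin{equation}\label{eqser}
V=\sum_{j\ge0}K_jZ_j\gamma_jR^j .
\end{equation}
Here $K_0=I$, and $K_j=K^TKK^T\cdots$ has $j$ factors. The pair $(Z_j,\gamma_j)$ is $(B^T,\beta)$ for even $j$ and $(A,\alpha)$ for odd $j$. The matrices $TK_j$ are constant, and so we can apply Thm.~\ref{thg}(ii) with $t=\sqrt{2(\rho+j)}$. Notice that $\sqrt r+t\le3(j+1)\sqrt\rho$. With probability at least $1-2\sum_je^{-\rho-j}\ge1-4e^{-\rho}$ we obtain, for all $j$,
\begin{align*}
\|TK_jZ_j\|_F&\le3(j+1)\,7^{-j}\sqrt{\rho/d}\;\|T\|_F,\\
\|TK_jZ_j\|_2&\le7^{-j}\big(\|T\|_F+3(j+1)\sqrt\rho\,\|T\|_2\big)/\sqrt d .
\end{align*}
The random factors $\gamma_jR^j$ have spectral norms at most $1.16$, and summation proves (ii).

For (iii) take $T=H_0^T$. It is likely that $\sigma_r(TB^T\beta)\ge0.99\cdot0.84\sqrt{w/n}$. The terms of (\ref{eqser}) with $j\ge1$ contribute to $TV$ a matrix of spectral norm at most $1.16\,(\sqrt w/6+13\sqrt\rho/12)/\sqrt n\le0.2\sqrt{w/n}$.
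\end{proof}

\begin{lemma}\label{leiter}
It is likely that the outputs of Alg.~\ref{alg2} satisfy $\|\tilde U-UO_1\|_2\le1/d$ and $\|\tilde V-VO_2\|_2\le1/d$ for some orthogonal matrices $O_1$ and $O_2$.
\end{lemma}

\begin{proof}
We may assume that $d=n$ and that claims (i) and (iii) of Lemma \ref{ledeloc} hold. Write $N=M-M_r$, $\Pi=QQ^T$, and $\delta=49^{-h}\|(V^TH_0)^+\|_2\le2n^{-5}$. The columns of the matrix
$$(M^TM)^hH_0(V^TH_0)^+S^{1-2h}=VS+(N^TN)^hH_0(V^TH_0)^+S^{1-2h}$$
lie in the range of $\Pi$. Hence $\|(I-\Pi)VS\|_2\le\delta\sigma_r(M)$, and so $\|(I-\Pi)V\|_2\le\delta$.

The matrix $M'=M_r+N\Pi(I-VV^T)$ has the $r$-top SVD $USV^T$. Since $NV=0$,
$$M\Pi-M'=-M_r(I-\Pi)-N(I-\Pi)VV^T,$$
and this matrix has spectral norm at most $2\delta\sigma_r(M)$. Apply Lemma \ref{lewedin} to $M'$ and $M''=M\Pi$, with $g\ge\sigma_r(M)-\sigma_{r+1}(M)\ge\frac67\sigma_r(M)$.
\end{proof}

\begin{corollary}\label{codeloc}
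Let $\hat V$ be either $V$ or $\tilde V$. Fix $p\in[1,\infty]$, a constant matrix $T$ with $n$ columns, and a constant orthogonal projector $\Pi$ of rank at most $2r$. It is likely that
$$\|(B\hat V)^{-1}\|_2\le\tfrac32,\qquad\|\Pi\hat V\|_2\le C\sqrt{\rho/d},\qquad\pn{T\hat V}\le C(\rho/d)^\nu\pn T .$$
The same holds for $U$ and $\tilde U$, with $A^T$ and $m$ in place of $B$ and $n$.
\end{corollary}

\begin{proof}
By Lemma \ref{leiter}, the bounds of Lemma \ref{ledeloc}(ii) hold for $\hat V$ with a larger $C$, and $\sigma_r(B\hat V)\ge0.7-1.01/d\ge2/3$. This gives the first two claims. The third is trivial for $p=\infty$.

For finite $p$ write $|T|=(T^TT)^{1/2}$. The Frobenius bound for the constant matrix $|T|^{p/2}$ reads
$$\big\||T|^{p/2}\hat V\big\|_F^2\le C(\rho/d)\pn T^p .$$
If $p\ge2$, rotate the columns $v_i$ of $\hat V$ so that $\hat V^T|T|^2\hat V$ is diagonal. By Jensen's inequality,
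$$\pn{T\hat V}^p=\sum_i(v_i^T|T|^2v_i)^{p/2}\le\sum_iv_i^T|T|^pv_i=\big\||T|^{p/2}\hat V\big\|_F^2 .$$
If $p<2$, apply H\"older's inequality for Schatten norms to the product $|T|^{1-p/2}\cdot|T|^{p/2}\hat V$ and obtain $\pn{T\hat V}\le\pn T^{1-p/2}\,\||T|^{p/2}\hat V\|_F$. The claim follows in both cases.
\end{proof}

\begin{lemma}\label{leopt}
For every $p\in[1,\infty]$ it is likely that
$$\pn{M_r-L}\le C(\rho/d)^\nu\pn E\qquad{\rm and}\qquad\tfrac18\pn E\le\pn{M-M_r}\le\pn E .$$
\end{lemma}

\begin{proof}
From $(I-UU^T)MV=0$ we obtain $(I-UU^T)A\Sigma=-(I-UU^T)EV(BV)^{-1}$. Therefore
$$M_r-L=UU^TE+(I-UU^T)EV(BV)^{-1}B ,$$
and it is likely that $\pn{M_r-L}\le\pn{E^TU}+2\pn{EV}$. Cor.~\ref{codeloc} now gives the first claim.

The bound $\pn{M-M_r}\le\pn E$ holds because $\rank L\le r$. Since $M-M_r=E-(M_r-L)$ and $\rank(M_r-L)\le2r$, we also have $\pn{E-E_{2r}}\le\pn{M-M_r}$. Apply Cor.~\ref{codeloc} to the projectors onto the row and column spaces of $E_{2r}$. For large $c_*$ this gives
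$$\pn{E^TU}+2\pn{EV}\le3\pn{E-E_{2r}}+C\sqrt{\rho/d}\,\pn E\le3\pn{M-M_r}+\tfrac12\pn E .$$
Thus $\pn E\le\pn{M-M_r}+\pn{M_r-L}\le4\pn{M-M_r}+\frac12\pn E$.
\end{proof}

\subsection{Output errors of Alg.~\ref{alg1} for a right factor-Gaussian input}\label{srf}

\begin{theorem}\label{thrf} {\rm [Errors of the Range Finder under all unitarily invariant norms.]}
Under Assumption \ref{as1} let $n\ge36r$ and $22r\le l<\min\{m,n\}$. Apply Alg.~\ref{alg1} with any constant matrix $H$ of rank $l$, and write $\theta_0=(1+11\,l/n+14\eta^2)^{1/2}$. With probability at least $1-2e^{-l/20}-2e^{-n/72}$, all unitarily invariant norms simultaneously satisfy
\begin{align}
\tn{M-XY}&\le\theta_0\,\tn{M-M_r}+(6+4\eta)\sqrt{n/l}\;\phi(r)\,\sigma_{r+\lfloor l/4\rfloor+1}(M)\label{eqrf1}\\
&\le\Big(\theta_0+(6+4\eta)\sqrt{\frac nl}\;\frac{\phi(r)}{\phi(\lceil l/4\rceil)}\Big)\tn{M-M_r}.\label{eqrf2}
\end{align}
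\end{theorem}

\begin{proof}
Apply Thm.~\ref{thdet} with $q=\lfloor l/4\rfloor+r$. Then $q\le13l/44$, $l-q-r\ge29l/44$, and $n-q-r\ge29n/44$. The matrices $W$, $W_1$, and $W_2$ are constant, and so their products with $\sqrt nB$ are Gaussian. Thm.~\ref{thg}(i) with $t=\sqrt{l/10}$ gives
$$\sigma_r(BW)\ge0.28\sqrt{l/n},\qquad\|BW_1\|_2\le1.08\sqrt{l/n},$$
each with failure probability at most $e^{-l/20}$. With $t=\sqrt n/6$ it gives
$$\|B\|_2\le4/3,\qquad\sigma_r(BW_2)\ge0.47,$$
each with failure probability at most $e^{-n/72}$. Consequently $1+\lambda\le(6+4\eta)\sqrt{n/l}$ and
$$\theta^2\le1+\big(2\cdot1.08^2\,l/n+3\eta^2\big)/0.47^2\le\theta_0^2 .$$
This proves (\ref{eqrf1}). To obtain (\ref{eqrf2}), apply (\ref{eqphi}) to $M-M_r$ with $k=\lfloor l/4\rfloor+1$.
\end{proof}

\begin{remark}
The hypothesis of (\ref{eqold}) implies that $\eta\le\frac1{48}\sqrt{l/n}$. The factor in (\ref{eqrf2}) for the Schatten $p$-norm is then at most
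$$\sqrt{1+12\,l/n}+6.1\sqrt{n/l}\,(4r/l)^{1/p}<\sqrt{1+100\,n/l}.$$
For every finite $p$ it tends to 1 when $n^{p/(p+2)}r^{2/(p+2)}\ll l\ll n$. Under the spectral norm, (\ref{eqrf1}) attaches the factor $\sqrt{n/l}$ to $\sigma_{r+\lfloor l/4\rfloor+1}(M)$ instead of $\sigma_{r+1}(M)$, which is a gain whenever the singular values keep decaying.
\end{remark}

\begin{theorem}\label{thexp} {\rm [The expected Frobenius error.]}
Under Assumption \ref{as1} let $r+2\le l<n$. For any constant $H$ of rank $l$, the output of Alg.~\ref{alg1} satisfies
$$\mathbb E\|M-XY\|_F^2\le\max\Big\{1,\ \frac{r(n-l)}{l(l-r-1)}\Big\}\,\|E\|_F^2 .$$
\end{theorem}

\begin{proof}
We have $(I-P)MH=0$. The matrix $BH_\perp$ has mean zero and is independent of $BH$, and hence of $P$. Therefore
\begin{equation}\label{eqexp}
\mathbb E\|M-XY\|_F^2=\mathbb E\|(I-P)EH_\perp\|_F^2+\frac{n-l}n\,\mathbb E\|(I-P)A\|_F^2 .
\end{equation}
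By (\ref{eqkey}) with $W=H$, we have $\|(I-P)A\|_F\le\|EH(BH)^+\|_F$. By orthogonal invariance and Thm.~\ref{thg}(iii), the mean of $(BH)^+((BH)^+)^T$ is $\frac{nr}{l(l-r-1)}I_l$. Hence (\ref{eqexp}) is at most $\|EH_\perp\|_F^2+\frac{r(n-l)}{l(l-r-1)}\|EH\|_F^2$.
\end{proof}

\subsection{Output errors of Alg.~\ref{alg3} for a two-sided factor-Gaussian input}

\begin{theorem}\label{thsub} {\rm [Rank-$r$ approximation at sublinear cost.]}
Under Assumption \ref{as2} let $m\ge n$, $\rho\ge r$, $c_*\rho\le l\le n/c_*$, and
\begin{equation}\label{eqsmall}
\|E\|_2\le\frac\sigma{10}\sqrt{l/n}.
\end{equation}
Alg.~\ref{alg3} reads at most $4ml$ entries of $M$ and uses $O(ml\rho\log n)$ flops. For every $p\in[1,\infty]$, with probability at least $1-Ce^{-\rho}$, its output satisfies
\begin{align}
\pn{\tilde M-M_r}&\le C\sqrt{n/l}\;(\rho/l)^\nu\,\pn{M-M_r},\label{eqsub1}\\
\|M-\tilde M\|_F^2&\le(1+Cn\rho/l^2)\,\|M-M_r\|_F^2 .\label{eqsub2}
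\end{align}
\end{theorem}

\begin{proof}
The cost was estimated in Remark \ref{recost}.

{\em The three blocks.} Let $m'\times n'$ be the size of one of $M_{31}$, $M_{13}$, and $M_{22}$. Since $|I_3|\ge0.9m$ and $|J_3|\ge0.9n$, we have $m'n'\ge0.9fmn$ and $\min\{m',n'\}\ge l$. For $M_{22}$ we even have $\min\{m',n'\}\ge\sqrt f\,n$. After its Gaussian factors are rescaled, the block satisfies Assumption \ref{as2} with the middle factor $\Sigma\sqrt{m'n'/(mn)}$. It satisfies (\ref{eqreg}) because $\frac1{10}\le\frac19\sqrt{0.9}$. Thus Cor.~\ref{codeloc} applies to each block. The three blocks involve disjoint sets of rows of $A$ and disjoint sets of columns of $B$, and so they are independent.

All bounds below are likely. Define the $r\times r$ matrices $a_i=U_i^TA_{I_i,:}$ and $b_i=B_{:,J_i}V_i$ for $i=1,2$. By Cor.~\ref{codeloc},
$$\|a_1^{-1}\|_2,\ \|b_1^{-1}\|_2\le\tfrac32f^{-1/2},\qquad\|a_2^{-1}\|_2,\ \|b_2^{-1}\|_2\le\tfrac32f^{-1/4}.$$
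The perturbation enters the output through the matrices
$$E_X=E_{:,J_1}V_1b_1^{-1},\qquad E_Y=a_1^{-1}U_1^TE_{I_1,:},\qquad E_Z=a_2^{-1}U_2^TE_{I_2,J_2}V_2b_2^{-1}.$$
Apply Cor.~\ref{codeloc} to $V_1$, $U_1$, and $V_2$ with $T=E_{:,J_1}$, $(E_{I_1,:})^T$, and $E_{I_2,J_2}$, respectively, and obtain
\begin{equation}\label{eqthree}
\pn{E_X}+\pn{E_Y}+\pn{E_Z}\le Cf^{-1/2}(\rho/l)^\nu\pn E .
\end{equation}

{\em The outer factors.} Write $\Delta=E_X\Sigma^{-1}$. Then $X=(A+\Delta)\Sigma b_1$, and $\|\Delta\|_2\le0.15$ by (\ref{eqsmall}). Let $F$ be the matrix that selects the rows $I_2$. Let $\Pi$ be the orthogonal projector onto the range of $E_{I_2,J_1}V_1$, so that $\Pi F\Delta=F\Delta$. This projector has rank at most $r$ and is a function of $M_{31}$. By independence we may treat it as constant when we apply Cor.~\ref{codeloc} to $M_{22}$. Hence $\Phi:=a_2^{-1}U_2^T\Pi F$ satisfies
$$\|\Phi\|_2\le Cf^{-1/4}\sqrt{\frac\rho{\sqrt f\,n}}=C\sqrt{\rho/l}\le1$$
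for large $c_*$. It follows that $U_2^TX_{I_2,:}=a_2(I+\Phi\Delta)\Sigma b_1$ is nonsingular and that
$$X(U_2^TX_{I_2,:})^{-1}=\hat Aa_2^{-1}\qquad{\rm for}~\hat A:=(A+\Delta)(I+\Phi\Delta)^{-1}.$$
Since $\|A\|_2\le1.01$, we have $\|\hat A\|_2\le2$. The equation $\hat A(I+\Phi\Delta)=A+\Delta$ gives
$$(\hat A-A)\Sigma=(I-\hat A\Phi)E_X,\qquad{\rm and~so}\qquad\pn{(\hat A-A)\Sigma}\le3\pn{E_X}.$$
The transposed argument uses the independence of $M_{13}$ and $M_{22}$. It gives $(Y_{:,J_2}V_2)^{-1}Y=b_2^{-1}\hat B$, where $\|\hat B\|_2\le2$ and $\pn{\Sigma(\hat B-B)}\le3\pn{E_Y}$.

{\em The output.} Since $U_2^TM_{22}V_2=a_2(\Sigma+E_Z)b_2$, we have $\tilde M=\hat A(\Sigma+E_Z)\hat B$. Therefore
$$\tilde M-L=(\hat A-A)\Sigma\hat B+A\Sigma(\hat B-B)+\hat AE_Z\hat B ,$$
and (\ref{eqthree}) yields $\pn{\tilde M-L}\le C\sqrt{n/l}\,(\rho/l)^\nu\pn E$. Combine this bound with Lemma \ref{leopt} for the whole matrix $M$ and obtain (\ref{eqsub1}). Its case $p=2$ and Lemma \ref{lequad} give (\ref{eqsub2}).
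\end{proof}

\begin{remark}
The choice $\rho=r+O(1)$ gives (\ref{eqnew2}) and (\ref{eqnew3}). The choice $\rho=\lfloor l/c_*\rfloor$ gives the order $\sqrt{n/l}$ of (\ref{eqold}) with failure probability exponentially small in $l$, now for a rank-$r$ output computed from $4ml$ entries.

Thm.~\ref{thsub} has no analogue under Assumption \ref{as1}. Indeed, let $r=1$ and $E=0$, and let $A$ be the $i$th coordinate vector. The optimal error is zero, and reaching it requires all of row $i$, where $i$ is arbitrary.
\end{remark}

\section{Families of hard inputs}\label{slow}

\subsection{Hard inputs for the Range Finder}

Recall that $\phi(l)/4\le\phi(\lceil l/4\rceil)\le\phi(l)$. Thus claim (i) below matches the last term of (\ref{eqrf2}), even for arbitrarily small perturbations.

\begin{theorem}\label{thlow1}
Under Assumption \ref{as1} fix any $A$ and any $H$ of rank $l$, and let $m\ge l+r$.

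(i) Let $n\ge36r$, $22r\le l\le n/2$, and $0<\tau\le\sigma_r(A)\sqrt{l/n}$. There is a constant matrix $E$ with $\|E\|_2=\tau$ such that, with probability at least $1-e^{-l/20}-e^{-n/72}$, all unitarily invariant norms satisfy
$$\tn{M-XY}\ge\frac15\sqrt{\frac nl}\;\frac{\phi(r)}{\phi(l)}\,\tn{M-M_r}>0 .$$

(ii) For $r+2\le l<n$ the factor in Thm.~\ref{thexp} cannot be decreased.
\end{theorem}

\begin{proof}
Take $E=\tau U'H^T$, where $U'$ has $l$ orthonormal columns and $A^TU'=0$. Then $\tn{M-M_r}\le\tau\phi(l)$. Also $M\ne M_r$, because $U'^TM=\tau H^T$ has rank $l>r$. Write $\Gamma=A^TA$ and $B_1=BH$. Since $MH=AB_1+\tau U'$, the Woodbury identity gives
\begin{equation}\label{eqwood}
A^T(I-P)A=\Gamma-\Gamma B_1(\tau^2I+B_1^T\Gamma B_1)^{-1}B_1^T\Gamma=(\Gamma^{-1}+\tau^{-2}B_1B_1^T)^{-1}.
\end{equation}

(i) With the stated probability, Thm.~\ref{thg}(i) gives $\|B_1\|_2\le1.53\sqrt{l/n}$ and $\sigma_r(BH_\perp)\ge0.37$. Then $\sigma_r((I-P)A)^2\ge\tau^2n/(3.35\,l)$ by (\ref{eqwood}). Since $(M-XY)H_\perp=(I-P)ABH_\perp$, we obtain $\sigma_r(M-XY)\ge\frac15\tau\sqrt{n/l}$. Apply (\ref{eqphi}).

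(ii) Substitute the trace of (\ref{eqwood}) into (\ref{eqexp}), divide by $\|E\|_F^2=\tau^2l$, and let $\tau\to0$. By monotone convergence the ratio tends to $\frac{r(n-l)}{l(l-r-1)}$. The ratio 1 is attained by any $E\ne0$ with $EH=0$ and $A^TE=0$, because then $M-XY=E$ almost surely.
\end{proof}

\begin{remark}\label{redep}
Thm.~\ref{thrf} fails if $E$ may depend on $B$. Let $b^T$ be the first row of $B$, let $u$ be a unit vector with $A^Tu=0$, and take $E=\tau ub^THH^T$. Then $M-XY=-\tau(I-P)ub^T(I-HH^T)$, and $\|(I-P)u\|_2\to1$ as $\tau\to0$. Hence $\tn{M-XY}/\tn E$ tends to $\|b^TH_\perp\|_2/\|b^TH\|_2$, which whp has order $\sqrt{n/l}$ for $l\le n/2$.
\end{remark}

\subsection{Hard inputs for all algorithms that read fixed positions}

In the next two theorems Assumption \ref{as2} holds with any given $\Sigma$, and $m\ge n$ and $c_*r\le l\le n/c_*$. We fix any set $\Omega$ of at most $ml$ positions. The output $\tilde M$ is any measurable function of the entries of $M$ in $\Omega$ and of independent random bits. It may depend on $\Sigma$, and its computation may take any time.

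\begin{theorem}\label{thlow2}
Fix $p\in[1,\infty]$, and write $c=1/1680$ and $\psi=\sqrt{n/l}\,(r/l)^\nu$. There are constant matrices $E$ of arbitrarily small norm such that, with probability at least $0.9$,
$$\pn{\tilde M-M_r}\ge c\,\psi\,\pn{M-M_r}>0 .$$
On the same event $\pn{M-\tilde M}\ge(c\psi-1)\pn{M-M_r}$, and if $p=2$ and $\rank\tilde M\le r$, then
$$\|M-\tilde M\|_F^2\ge\Big(1+\frac{c^2}2\,\frac{nr}{l^2}\Big)\|M-M_r\|_F^2 .$$
\end{theorem}

\begin{proof}
Let $q=l$ if $p\ge2$, and let $q=100r$ otherwise. At least $m/2\ge q$ rows contain at most $2l$ positions of $\Omega$. Choose a set $I$ of $q$ such rows. For $i\in I$ enlarge the set of columns read in row $i$ to a set $\Omega_i$ of size $2l$.

Take any $\tau>0$ with $\tau^2\le\sigma^2l/(mn)$ and $7\tau\sqrt l\le\sigma/9$. For the moment let $E$ be random and independent of $A$ and $B$. Its entries at $(i,j)$, for $i\in I$ and $j\in\Omega_i$, are independent centered normal variables of variance $\tau^2$, and its other entries vanish.

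{\em The size of $E$.} For a unit vector $x$ supported on $I$, the vector $E^Tx$ is distributed as $\tau Tg$, where $g$ is Gaussian, $T$ is diagonal, $\|T\|_F^2=2l$, and $\|T\|_2\le1$. By Thm.~\ref{thg}(ii) its norm exceeds $(\sqrt2+2)\tau\sqrt l$ with probability at most $e^{-2l}$. The unit sphere of $\mathbb R^q$ has a $\frac12$-net of at most $5^q$ points. Hence, except with probability $5^le^{-2l}$,
\begin{equation}\label{eqesize}
\|E\|_2\le7\tau\sqrt l,\qquad\pn E\le7\tau\sqrt l\;q^{1/p}.
\end{equation}

{\em The uncertainty about $L$.} Write $B_i=B_{:,\Omega_i}$. Except with probability $(l+1)e^{-l/2}$, we have $\sigma_r(B)\ge1/2$ and $\|B_i\|_2^2\le8l/n$ for all $i\in I$. Condition on such a matrix $B$, on the rows of $A$ outside $I$, on the vectors $M_{i,\Omega_i}$ for $i\in I$, and on the random bits. This determines $\tilde M$.

The rows $\xi_i$ of $\Xi:=A_{I,:}\Sigma$ have prior covariance $\Sigma^2/m$, and $M_{i,\Omega_i}=\xi_iB_i+E_{i,\Omega_i}$. Hence they are conditionally independent and normal, with covariances
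$$(m\Sigma^{-2}+\tau^{-2}B_iB_i^T)^{-1}\succeq\mu^2I_r,\qquad\mu:=\tfrac13\tau\sqrt{n/l}.$$
Thus $\Xi$ is conditionally distributed as $\Xi_0+\mu G$, where $G$ is a $q\times r$ Gaussian matrix independent of $\Xi_0$. Thm.~\ref{thg}(i) with $t=0.4\sqrt q$ gives $\pn G\ge\frac12r^{1/p}\sqrt q$, except with probability $e^{-8}$. By Thm.~\ref{thg}(iv), except with the same probability,
$$\pn{\tilde M-L}\ge\sigma_r(B)\,\pn{\tilde M_{I,:}B^+-\Xi}\ge\tfrac14\,\mu\,r^{1/p}\sqrt q .$$
Together with (\ref{eqesize}) this shows that, with probability above $0.99$,
\begin{equation}\label{eqlowl}
\pn{\tilde M-L}\ge\frac1{84}\sqrt{\frac nl}\sqrt{\frac ql}\Big(\frac rq\Big)^{1/p}\pn E\ge2c\,\psi\,\pn E .
\end{equation}

{\em A constant perturbation.} By Fubini's theorem there is a constant $E\ne0$ that satisfies (\ref{eqesize}) and for which (\ref{eqlowl}) has probability at least $0.99$. It satisfies (\ref{eqreg}). Apply Lemmas \ref{ledeloc}(i) and \ref{leopt} with $\rho=r+O(1)$, chosen so that together they fail with probability at most $0.01$. This is allowed because $n\ge c_*^2r$. We obtain $0<\pn{M-M_r}\le\pn E$ and, for large $c_*$,
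$$\pn{M_r-L}\le C(r/n)^\nu\pn E\le C\sqrt{l/n}\;\psi\,\pn E\le c\,\psi\,\pn E .$$
Subtract this bound from (\ref{eqlowl}) and obtain the first claim. The other two follow from the triangle inequality and from Lemma \ref{lequad} with $\gamma\le1/7$.
\end{proof}

Next we show that (\ref{eqsmall}) can be relaxed by at most a constant factor, even if it is stated for the Frobenius norm.

\begin{theorem}\label{thlow3}
There is a constant matrix $E$ with $\|E\|_F\le5\sigma\sqrt{l/n}$ such that, with probability at least $0.4$,
$$\|M-\tilde M\|_F\ge\frac\sigma4\ge\frac1{20}\sqrt{n/l}\;\|M-M_r\|_F .$$
\end{theorem}

\begin{proof}
Write $L=L_0+R$, where $R=\sigma A_{:,r}B_{r,:}$ is independent of $L_0$. Let $R'$ be an independent copy of $R$. Let the subscript $\Omega$ mean that all entries outside $\Omega$ are set to zero. The matrices
$$M=L_0+R+R'_\Omega\qquad{\rm and}\qquad M'=L_0+R'+R_\Omega$$
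agree on $\Omega$, and so with the same random bits they produce the same output $\tilde M$.

We have $\mathbb E\|R_\Omega\|_F^2\le\sigma^2l/n$. By Markov's inequality, each of $\|R_\Omega\|_F$ and $\|R'_\Omega\|_F$ exceeds $5\sigma\sqrt{l/n}$ with probability at most $0.04$. The matrix $R-R'$ is $\sigma/\sqrt{mn}$ times a product of $m\times2$ and $2\times n$ Gaussian matrices. Hence $\|R-R'\|_F\ge\sigma$ with probability at least $0.98$, by Thm.~\ref{thg}(i). All three bounds hold on an event of probability at least $0.9$, which is symmetric in $R$ and $R'$. On this event
$$\|M-M'\|_F\ge\sigma-10\sigma\sqrt{l/n}\ge\sigma/2 ,$$
and so $\tilde M$ lies at a distance of at least $\sigma/4$ from $M$ or from $M'$. By symmetry, this event and the bound $\|M-\tilde M\|_F\ge\sigma/4$ hold together with probability at least $0.45$. Fix a suitable value of $R'$ by Fubini's theorem and take $E=R'_\Omega$.
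\end{proof}

\begin{corollary}
Let $m\ge n$ and $0<\epsilon\le1$, and let $\epsilon n/r$ exceed a sufficiently large absolute constant. Consider the task of computing, with probability at least $0.9$ and for every $\Sigma$ and $E$ satisfying (\ref{eqsmall}), a matrix $\tilde M$ of rank at most $r$ such that
$$\|M-\tilde M\|_F\le(1+\epsilon)\|M-M_r\|_F .$$
For some $l$ of order $\sqrt{nr/\epsilon}$, Alg.~\ref{alg3} solves it from $O(m\sqrt{nr/\epsilon})$ entries in $O(m\sqrt{n/\epsilon}\;r^{3/2}\log n)$ flops. Every algorithm that solves it from fixed positions reads at least a constant multiple of $m\sqrt{nr/\epsilon}$ entries.
\end{corollary}

\begin{proof}
Apply Thm.~\ref{thsub} with $\rho=r+O(1)$ and with $l$ a large multiple of $\sqrt{nr/\epsilon}$. Apply Thm.~\ref{thlow2} with $p=2$ and with $l$ a small multiple of $\sqrt{nr/\epsilon}$. The assumptions on $\epsilon$ make both values of $l$ admissible.
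\end{proof}

\bigskip\noindent{\bf\Large Appendix}
\appendix

\section{Known estimates for Gaussian matrices}

\begin{theorem}\label{thg}
Let $G$ be a $k\times r$ Gaussian matrix, $k\ge r$, let $T$ be a constant matrix with $k$ columns, and let $t\ge0$. Each inequality in (i) and (ii) fails with probability at most $e^{-t^2/2}$.

(i) $\|G\|_2\le\sqrt k+\sqrt r+t$ and $\sigma_r(G)\ge\sqrt k-\sqrt r-t$.

(ii) $\|TG\|_F\le\sqrt r\,\|T\|_F+t\|T\|_2$ and $\|TG\|_2\le\|T\|_F+(\sqrt r+t)\|T\|_2$.

(iii) $\mathbb E\|G^+\|_F^2=r/(k-r-1)$ if $k\ge r+2$.

(iv) For every norm and every constant $k\times r$ matrix $K$, the probability that $\|G+K\|<t$ is at most the probability that $\|G\|<t$.
\end{theorem}

\begin{proof}
Claim (i) is \cite[Thm.~II.13]{DS01}. Claim (ii) combines the expectation bounds of \cite[Prop.~10.1]{HMT11} with Gaussian concentration \cite[Prop.~10.3]{HMT11}, since both norms are $\|T\|_2$-Lipschitz functions of $G$. Claim (iii) is the mean trace of an inverse Wishart matrix (cf.\ \cite[Prop.~10.2]{HMT11}). Claim (iv) is Anderson's inequality \cite{A55}.
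\end{proof}

\begin{thebibliography}{99}

\bibitem{A55} T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, {\em Proc. Amer. Math. Soc.}, {\bf 6}, 170--176, 1955.

\bibitem{BWW19} C. Bajaj, Y. Wang, T. Wang, SketchyCoreSVD: SketchySVD from random subsampling of the data matrix, arXiv:1907.13634, 2019.

\bibitem{CCZ16} T. Cai, T. T. Cai, A. Zhang, Structured matrix completion with applications to genomic data integration, {\em J. Amer. Statist. Assoc.}, {\bf 111}, 621--633, 2016.

\bibitem{CD13} J. Chiu, L. Demanet, Sublinear randomized algorithms for skeleton decompositions, {\em SIAM J. Matrix Anal. Appl.}, {\bf 34}, 1361--1383, 2013.

\bibitem{CY25} A. Cortinovis, L. Ying, A sublinear-time randomized algorithm for column and row subset selection based on strong rank-revealing QR factorizations, {\em SIAM J. Matrix Anal. Appl.}, {\bf 46}, 22--44, 2025.

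\bibitem{DS01} K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in {\em Handbook of the Geometry of Banach Spaces}, Vol.~I, North Holland, 2001.

\bibitem{DMM08} P. Drineas, M. W. Mahoney, S. Muthukrishnan, Relative-error CUR matrix decompositions, {\em SIAM J. Matrix Anal. Appl.}, {\bf 30}, 844--881, 2008.

\bibitem{EBW18} J. Eldridge, M. Belkin, Y. Wang, Unperturbed: spectral analysis beyond Davis--Kahan, {\em Proc. Algorithmic Learning Theory}, 2018. Also arXiv:1706.06516.

\bibitem{EW26} E. N. Epperly, R. J. Webber, Sharp analysis of sketched least squares and randomized low-rank approximation, arXiv:2605.19096, 2026.

\bibitem{FNPPW} S. Foucart, D. Needell, R. Pathak, Y. Plan, M. Wootters, Weighted matrix completion from non-random, non-uniform sampling patterns, arXiv:1910.13986, 2019.

\bibitem{G15} M. Gu, Subspace iteration randomization and singular value problems, {\em SIAM J. Sci. Comput.}, {\bf 37}, A1139--A1173, 2015.

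\bibitem{HMT11} N. Halko, P. G. Martinsson, J. A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, {\em SIAM Review}, {\bf 53}, 217--288, 2011.

\bibitem{LPSZ} Q. Luan, V. Y. Pan, J. Svadlenka, L. Zhao, Low rank approximation at sublinear cost, arXiv:1906.04327, first posted in 2019.

\bibitem{TW26} A. Townsend, C. Wang, Oblivious subspace injection is not enough for relative error, arXiv:2604.10215, 2026.

\bibitem{TYUC19} J. A. Tropp, A. Yurtsever, M. Udell, V. Cevher, Streaming low-rank matrix approximation with an application to scientific simulation, {\em SIAM J. Sci. Comput.}, {\bf 41}, A2430--A2463, 2019.

\bibitem{W72} P.-\AA. Wedin, Perturbation bounds in connection with singular value decomposition, {\em BIT}, {\bf 12}, 99--111, 1972.

\bibitem{WC15} R. Witten, E. Cand\`es, Randomized algorithms for low-rank matrix factorizations: sharp performance bounds, {\em Algorithmica}, {\bf 72}, 264--281, 2015.

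\bibitem{ZO21} N. L. Zamarashkin, A. I. Osinsky, On the accuracy of cross and column low-rank maxvol approximations in average, {\em Comput. Math. Math. Phys.}, {\bf 61}, 786--798, 2021.

\end{thebibliography}
\end{document}
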